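# Filtering Is Optimal for Diffusion Posterior Sampling — A Noise-Sharing Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can serve as the prior of an inverse problem, and particle filters are one of many ways to sample the resulting posterior. We prove that they are the best way, up to polynomial factors, when cost is counted in calls to a learned denoiser. Fix any finite set of signals and any measurement of them, linear or not. If some algorithm samples the posterior of every prior on that set with $Q$ calls, then a particle filter with a single resampling step does so with $Q$ times a polynomial number of particles, at a polynomial loss in the accuracy parameters. The filter couples the measurement noise to the diffusion noise, and we obtain the right coupling from the competing algorithm by duality. For linear inverse problems the optimal coupling is Gaussian and explicit. This determines the cost of posterior sampling for every polynomially bounded operator and prior spectrum in dimension $D$: it is $\exp(\Phi\pm\widetilde O(\sqrt D))$, where $\Phi$ is given by a generalized eigenvalue formula.

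## 1 Introduction

Score-based diffusion models (Song et al., 2020) learn a data distribution by learning to remove Gaussian noise. One trained denoiser can then be reused for inpainting, deblurring, super-resolution and many other tasks, provided that we can turn it into a sampler for the Bayesian posterior.

Existing samplers fall into three families. Guidance and projection methods alter each backward step (Chung et al., 2022; Kawar et al., 2022). Markov chain methods alternate denoising with likelihood updates (Xu & Chi, 2024). Particle methods weight and resample many backward trajectories (Trippe et al., 2022; Wu et al., 2023; Cardoso et al., 2023). In the last family, Filtering Posterior Sampling (FPS; Dou & Song, 2024) diffuses the measurement with the same noise as the signal, and so treats posterior sampling as Bayesian filtering. Its authors restrict this construction to linear measurements and leave finite-sample bounds open.

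No method is fast on every problem (Gupta et al., 2024). That fact does not tell us what a given problem costs, or whether filtering wastes effort that a better algorithm would save. We answer both questions. We define noise sharing for an arbitrary measurement, and build from it a filter that starts in the middle of the diffusion and resamples once. We call it *Midpoint FPS* (M-FPS).

Our main result, Theorem 4.1, shows that M-FPS matches every algorithm that tolerates $L^2$ error in the denoiser. The overhead is a polynomial factor that does not depend on the competitor's cost $Q$. The comparison therefore preserves both polynomial query complexity and exact exponential rates, and it assumes nothing about the form of the measurement. Our second result, Theorem 5.1, computes the optimal rate for linear problems. For box inpainting with a white prior spectrum, the optimal cost is essentially the fourth root of the cost of importance sampling from the prior.

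## 2 Background

**Inverse Problems** A signal $x\in\mathbb R^D$ is drawn from a prior $p$, and a measurement $y$ is drawn from a known channel $W(y\mid x)$. The linear case is $W(\cdot\mid x)=\mathcal N(Ax,\sigma^2I)$. The *error* of a sampler is the total variation (TV) distance between its output law and $p(\cdot\mid y)$, averaged over $y$.

**Diffusion Models** Let $x(t)=x+B_t$, where $B$ is a standard Brownian motion. The variance-preserving process is a rescaling of this one. By convention, $x(\infty)$ is the constant $0$. The ideal denoiser is $m(z,t)=\mathbb E[x\mid x(t)=z]$, which is equivalent to the score by Tweedie's formula. A denoiser $m_\theta$ is *$\eta$-accurate* if

$$\mathbb E\|m_\theta(x(t),t)-m(x(t),t)\|^2\le\eta\qquad\text{for all }t\in(0,\infty].$$

Choose levels $t_0<\dots<t_N=\infty$, put $x_k=x(t_k)$, and let $q$ be the law of $x_{0:N}$. With $\lambda_k=1/t_k$ and $h_k=\lambda_{k-1}-\lambda_k$, the backward chain $p_\theta$ is

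$$\lambda_{k-1}x_{k-1}=\lambda_kx_k+h_km_\theta(x_k,t_k)+\mathcal N(0,h_kI).$$

When the signals lie in a finite set with minimum separation $\Delta$, we take $t_0=0$, and the last step instead rounds $x_1$ to the nearest signal. Write $\varepsilon_\theta=\mathrm{TV}(q,p_\theta)$ for the distance between the two path laws. The following estimate is standard, and Appendix B.1 includes a proof.

**Lemma 2.1.** *Let $\Lambda$ be the largest finite $\lambda_k$ and $h$ the largest finite $h_k$. For an $\eta$-accurate denoiser, $\varepsilon_\theta\le\frac12(\Lambda\eta+h\,\mathbb E\|x\|^2)^{1/2}$. The rounding step, if present, adds at most $4D/(\Lambda\Delta^2)$.*

**Samplers** A *$Q$-query sampler* knows $W$ and a class of possible priors, but not $p$. It receives $y$ and evaluates $m_\theta$ at no more than $Q$ adaptively chosen pairs $(z,t)$. Its randomness and other computation are unrestricted.

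## 3 Noise Sharing for General Inverse Problems

The channel fixes the law of $y$ given the signal, and the diffusion fixes the law of $x_k$ given the signal. We are free to choose their joint law. FPS makes one such choice by passing the diffusion noise through $A$. We allow any coupling, and measure how well each side can be guessed from the other.

In Sections 3 and 4, the signal is $x_0$ and its law is $p$. Select $T$ of the levels. A *state* is a pair $s=(k,z)$ with $k$ a selected level, and $q(s\mid x)$ is the density of $x_k$ at $z$ given $x_0=x$. Integration over $s$ includes summation over $k$, so $\int q(s\mid x)\,ds=T$. Discrete variables carry counting measure, and $0/0=0$.

**Definition 3.1.** *A noise-sharing scheme with cost $B$ and load $L$ consists of probability densities $g(s\mid y)$ and $r(y\mid s)$ and a function $\ell(y,s\mid x)\ge0$ such that*

$$\int\ell(y,s\mid x)\,ds\le W(y\mid x),\qquad \int\ell(y,s\mid x)\,dy\le L\,q(s\mid x),\tag{1}$$

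$$\ell(y,s\mid x)\le B\,W(y\mid x)\,g(s\mid y),\qquad \ell(y,s\mid x)\le B\,q(s\mid x)\,r(y\mid s).\tag{2}$$

*Its loss on $p$ is $\delta(p)=1-\mathbb E_{x\sim p}\iint\ell(y,s\mid x)\,dy\,ds$.*

When $T=L=1$ and the loss is zero, Eq. (1) says that $\ell$ couples the measurement with a diffusion state. Eq. (2) says that about $B$ guesses, made without seeing $x$, suffice to pass from either one to the other. None of these constraints involves the prior or requires linearity.

## 4 Midpoint Filtering Posterior Sampling (M-FPS)

### 4.1 The Algorithm

**Step 1: Proposing States** We guess states from $y$. Each guess is diffused forward to level $N$, which gives an unbiased estimate of its density under the model. We weight the guess using this estimate and the predicted likelihood $r$.

**Step 2: Backward Generation** We resample once, run the unconditional backward chain, and replace the predicted likelihood by the one supplied by $\ell$.

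**Algorithm 1** M-FPS with $M$ particles

1. For $i\in[M]$, independently draw $s^i=(k,x_k)\sim g(\cdot\mid y)$ and $x_{k+1:N}\sim q(\cdot\mid x_k)$. Set
$$u_i=\frac{p_\theta(x_{k:N})}{q(x_{k+1:N}\mid x_k)}\cdot\frac{r(y\mid s^i)}{g(s^i\mid y)}.$$
2. For $j\in[M]$, independently choose an ancestor $i$ with probability proportional to $u_i$. Run $p_\theta$ backward from $s^i$ to a signal $x_0^j$. Set
$$v_j=\frac{\ell(y,s^i\mid x_0^j)}{q(s^i\mid x_0^j)\,r(y\mid s^i)}.$$
3. Return $x_0^j$ with probability proportional to $v_j$.

If all weights in a step vanish, the output is arbitrary. The algorithm makes at most $2MN$ denoiser calls, in at most $N+1$ parallel rounds.

### 4.2 Finite-Sample Analysis

**Proposition 4.1.** *For every prior, channel and scheme, the error of M-FPS is at most*

$$\delta(p)+2LT\varepsilon_\theta+\sqrt{TB/M}.$$

*Proof.* See Appendix B.2. □

Each of the two steps needs about $B$ guesses. Because of the resampling between them, these costs add instead of multiplying. The model error is not amplified by $B$ or $M$, so inverse-polynomial accuracy suffices even with exponentially many particles.

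### 4.3 Optimality Among All Samplers

**Assumption 4.1.** *Fix $\varepsilon,\eta\in(0,1/2)$.*

*(1) The signals form a finite subset $\mathcal X$ of the unit ball, with $|\mathcal X|\ge2$ and minimum separation $\Delta$. The channel $W$ is arbitrary, with a finite output set of any size.*

*(2) $\mathcal P$ is a closed convex set of priors on $\mathcal X$. There are a class $\mathcal P^+$ and an integer $n_0\ge1$ such that, for all $\gamma\in\mathcal P$ and $n\ge n_0$, the empirical distribution of $n$ independent draws from $\gamma$ lies in $\mathcal P^+$ with probability at least $1-\varepsilon$.*

The basic example takes $\mathcal P=\mathcal P^+$ to be all priors on $\mathcal X$, with $n_0=1$. Here $\mathcal X$ might consist of all digital images, the sparse ones, or those of bounded total variation. One can also define $\mathcal P$ by finitely many bounded moment constraints and relax them slightly to get $\mathcal P^+$. Put $J=\lceil\log_2|\mathcal X|\rceil$, the number of bits in a signal.

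**Theorem 4.1.** *Under Assumption 4.1, suppose that some $Q$-query sampler has error at most $\varepsilon$ for every prior in $\mathcal P^+$ and every $\eta$-accurate denoiser. Then there is a single noise-sharing scheme for which M-FPS, with*

$$M\le(Q+n_0)\,R\ \text{ particles and }\ N\le R\ \text{ steps},$$

*has error at most $16J\varepsilon$ for every prior in $\mathcal P$ and every $(1/R)$-accurate denoiser. Here $R$ is a universal polynomial in $D$, $1/\Delta$, $1/\varepsilon$ and $1/\eta$.*

*Proof.* See Appendix C. □

Together with Proposition 4.1, this identifies the query complexity of an inverse problem with the least feasible $B$ in the linear constraints (1)–(2), up to the stated polynomial losses. In particular, polynomially many queries can reach every inverse-polynomial error if and only if polynomially many particles can. Moreover, $R+1$ rounds of queries always suffice, however sequential the competitor is.

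The proof runs the competitor on an empirical distribution of just the size at which $y$ identifies its source. To find that source, the competitor must query a state at which the source noticeably affects the denoiser. Duality turns this necessity into a coupling between measurements and states.

**Remark 4.1.** *The theorem counts denoiser calls only, and its scheme need not be cheap to compute. It does not cover samplers that need exact scores, or classes such as log-concave priors that exclude empirical distributions. It concerns the optimal scheme, not the particular coupling used in FPS.*

## 5 The Exact Cost of Linear Inverse Problems

### 5.1 Settings

Let $y=Ax+\mathcal N(0,\sigma^2I)$ with $0\ne A\in\mathbb R^{d\times D}$ and $d\le D$. Signals are now continuous. Given $\Sigma\succ0$, put $w=\Sigma^{-1/2}x$, and let $\mathcal P(\Sigma,\rho)$ contain all priors satisfying

$$\mathbb E\,(w^\top Hw-\operatorname{tr}H)_+\le\rho\qquad\text{for all }0\preceq H\preceq I.\tag{3}$$

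Thus $\Sigma$ bounds the power spectrum of a typical signal, with slack $\rho$. The Gaussian $\mathcal N(0,\Sigma)$ satisfies (3) with $\rho=2\sqrt D$, and so do highly multimodal priors.

Under $\mathcal N(0,\Sigma)$, the posterior precision matrices given $y$ and given $x(t)$ are

$$K_A=\Sigma^{-1}+A^\top A/\sigma^2,\qquad K(t)=\Sigma^{-1}+I/t.$$

Let $t^*$ be the unique level with $\det K(t^*)=\det K_A$. Let $\mu_1,\dots,\mu_D$ be the eigenvalues of $K(t^*)^{-1}K_A$, and define

$$\boxed{\ \Phi=\frac14\sum_{i=1}^D|\log\mu_i|.\ }$$

The matrices $\Sigma$ and $A^\top A$ need not commute.

### 5.2 Results

**Theorem 5.1.** *Fix $\nu\ge1$ and $\varepsilon\in(0,1/2)$, and let $D$ be sufficiently large. Suppose that $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|A\|^2/\sigma^2$ are at most $D^\nu$, and that $2\sqrt D\le\rho\le D$. Measure error against the posterior convolved with $\mathcal N(0,t_0I)$, where $t_0=D^{-\nu-2}$.*

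*(a) With an explicit Gaussian scheme, M-FPS has error at most $\varepsilon$ for every $p\in\mathcal P(\Sigma,\rho)$ and every $D^{-\nu-3}$-accurate denoiser. It uses $\exp(\Phi+24\rho/\varepsilon)\operatorname{poly}(D)$ queries and arithmetic operations.*

*(b) For every fixed $\nu'>0$ there is $C=C(\nu,\nu')$ such that any sampler with $Q+1\le\exp(\Phi-C\sqrt{D\log D})$ has error $1-o(1)$ for some $p\in\mathcal P(\Sigma,\rho)$ and some $D^{-\nu'}$-accurate denoiser.*

*Proof.* See Appendix D. □

For $\rho=O(\sqrt D)$, the logarithm of the optimal cost is therefore $\Phi\pm O(\sqrt{D\log D})$.

### 5.3 Examples

Let $\Sigma=vI$, and let $a_1,\dots,a_D$ be the singular values of $A$, padded with zeros. Put $c_i=\frac12\log(1+va_i^2/\sigma^2)$ and let $\bar c$ be their mean. Then

$$\Phi=\frac12\sum_i|c_i-\bar c|.$$

The cost depends on how unevenly the measurement spreads its information across directions. By comparison, importance sampling from the Gaussian prior has exponent $C_A=\sum_ic_i$ (Chatterjee & Diaconis, 2018). If a fraction $f$ of the singular values are equal and the rest vanish, then $\Phi=(1-f)C_A$.

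Table 1: Optimal exponents for a white spectrum.

| Task | $f$ | $\Phi/C_A$ |
|---|---|---|
| Denoising | $1$ | $0$ |
| Inpainting, $128^2$ box in a $256^2$ image | $3/4$ | $1/4$ |
| Inpainting, 92% of pixels masked | $0.08$ | $0.92$ |
| $4\times$ super-resolution by average pooling | $1/16$ | $15/16$ |

## 6 Conclusion

Once the coupling between measurement noise and diffusion noise is treated as a design choice, filtering applies to every inverse problem. Under Assumption 4.1, it also matches every robust sampler up to polynomial factors. For linear problems, both the optimal coupling and its cost follow from one generalized eigendecomposition. A substantially faster method must use more about the prior than its spectrum, or more about the denoiser than its $L^2$ accuracy. Computing good schemes for nonlinear measurements remains open.

## A More Background on Provable Posterior Sampling

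**Guarantees** Asymptotic guarantees are available for particle methods (Trippe et al., 2022; Wu et al., 2023; Cardoso et al., 2023) and for a DDIM variant (Jiao et al., 2026). Strasman et al. (2026) give finite-particle bounds that include score and discretization errors. Efficient samplers are known under restrictions on the measurement or the prior (Bruna & Han, 2024; Xun et al., 2025; Lee et al., 2026). Aghapour et al. (2026) analyze a sampler started at an intermediate level. These works study particular algorithms, whereas Theorem 4.1 compares one algorithm with all others.

**Hardness** Gupta et al. (2024) prove a $2^{\Omega(d)}$ lower bound for a coordinate mask, assuming exponentially hard one-way functions. Their rejection sampler costs about $(O(1)/\sigma)^d$. Bruna & Han (2024) and Moitra et al. (2026) give worst-case reductions with exact scores. Those lower bounds apply even to algorithms that can inspect the model. Ours concerns query access, but it is unconditional and gives the exact exponent for each operator.

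**Borrowed Ideas** Noise sharing appears in Song et al. (2021) and Dou & Song (2024). M-FPS is an auxiliary particle filter (Pitt & Shephard, 1999) with random weights (Fearnhead et al., 2008). Optimizing the joint law of two channels with fixed marginals is due to Sato (1978), and also underlies the unique information of Bertschinger et al. (2014). By the formula of Bustin et al. (2009), $\Phi$ equals the secrecy capacity of the wiretap channel with input covariance constraint $\Sigma$, receiver $y$ and eavesdropper $x(t^*)$. Our proofs do not use that identity. Appendix B.1 follows the approach of Reeves & Pfister (2025), and Appendix D.2 uses random coding and the soft-covering argument of Hayashi (2006).

## B Analysis of M-FPS

### B.1 Proof of Lemma 2.1

Let $e(\lambda)$ be the minimum mean squared error at precision $\lambda$. It is nonincreasing, and $\frac{d}{d\lambda}I(x;x(1/\lambda))=e(\lambda)/2$ (Guo et al., 2005). Given $(x,x_k)$, the increment $\lambda_{k-1}x_{k-1}-\lambda_kx_k$ has law $\mathcal N(h_kx,h_kI)$. The expected KL divergence from the true backward step to the model's step is therefore

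$$\frac{h_k}2\mathbb E\|x-m_\theta(x_k,t_k)\|^2-I(x;x_{k-1}\mid x_k)\le\frac{h_k}2\big(\eta+e(\lambda_k)-e(\lambda_{k-1})\big).$$

Sum over $k$ and apply Pinsker's inequality. Rounding fails only if $\|x_1-x\|\ge\Delta/2$, which has probability at most $4D/(\Lambda\Delta^2)$. □

### B.2 Proof of Proposition 4.1

A final particle, together with its ancestor, carries a level $k$ and a path $x_{0:N}$. Put $s=(k,x_k)$ and $\phi=\ell(y,s\mid x_0)/q(s\mid x_0)$. Define three measures on $(y,k,x_{0:N})$:

$$\Gamma=q(x_{0:N})\,\phi,\qquad \Gamma_\theta=p_\theta(x_{0:N})\,\phi,\qquad\Gamma_0=\min(\Gamma,\Gamma_\theta).$$

By (1), $\sum_k\int\phi\,dy\le LT$ for every path. Hence $\Gamma-\Gamma_0$ and $\Gamma_\theta-\Gamma_0$ each have mass at most $LT\varepsilon_\theta$. The $(x_0,y)$-marginal of $\Gamma$ is at most $p(x_0)W(y\mid x_0)$ and has mass $1-\delta(p)$.

Fix $y$, and let $p(y)$ be its marginal density. Let $Z$ and $Z_0\le p(y)$ be the masses of $\Gamma_\theta(y,\cdot)$ and $\Gamma_0(y,\cdot)$. With $\bar u=M^{-1}\sum_iu_i$, consider the random measure that puts mass $\bar uv_j/M$ at each $x_0^j$. Its mean is the $x_0$-marginal of $\Gamma_\theta(y,\cdot)$. Call its total mass $\widehat Z$. The algorithm samples from its normalization, and rescaling it to mass $p(y)$ changes it by $|\widehat Z-p(y)|$ in $L^1$.

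Define $\widehat Z_0\le\widehat Z$ by replacing each $v$ with $v_0=v\min(1,q/p_\theta)$, evaluated on the particle's path. Then $\mathbb E\widehat Z_0=Z_0$. Put $E(y)=(Z-Z_0)+(p(y)-Z_0)$. We have

$$\mathbb E|\widehat Z-p(y)|\le E(y)+(\operatorname{Var}\widehat Z_0)^{1/2}.$$

The mean of the random measure is within $E(y)$ of $p(\cdot)W(y\mid\cdot)$ in $L^1$, since both dominate the marginal of $\Gamma_0$. Also $\int E(y)\,dy\le\delta(p)+2LT\varepsilon_\theta$. Integrating over $y$ and using Cauchy–Schwarz gives

$$\text{error}\le\delta(p)+2LT\varepsilon_\theta+\frac12\Big(\int\frac{\operatorname{Var}\widehat Z_0}{p(y)}\,dy\Big)^{1/2}.\tag{4}$$

It remains to bound the variance. Let $(u,v_0)$ be the weights of one particle taken through both steps without resampling, and let $\bar v_0$ be the mean of $v_0$ given its first step. Conditioning on Step 1 yields

$$\operatorname{Var}\widehat Z_0\le\frac{\mathbb E[u^2\bar v_0^2]}M+\frac{\mathbb E[u]\,\mathbb E[uv_0^2]}M+\frac{\mathbb E[u^2v_0^2]}{M^2}.$$

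Put $U(y)=\int p_\theta(s)r(y\mid s)\,ds$, so that $\mathbb Eu\le U(y)$ and $\int U\,dy=T$. We bound the three numerators using (2).

- Since $\Gamma_0\le\Gamma$, we have $u\bar v_0\le\mathbb E_{x\sim p}\,\ell(y,s\mid x)/g(s\mid y)\le Bp(y)$. The first numerator is thus at most $Bp(y)^2$.
- Since $v_0\le B$, the second is at most $BU(y)p(y)$.
- The third is at most the integral of $uv$ against $\Gamma(y,\cdot)$. Integrating out the unneeded path coordinates, this equals
$$\mathbb E_{x\sim p}\int p_\theta(s)\,\frac{\ell(y,s\mid x)^2}{g(s\mid y)\,q(s\mid x)}\,ds\le B^2p(y)U(y).$$

For $M\ge B$, the integral in (4) is therefore at most $3TB/M$. For $M<B$, the proposition is trivial. □

## C Proof of Theorem 4.1

We use Kneser's (1952) minimax theorem. It states that if $X$ is compact and convex, $Y$ is convex, and $F$ is affine in each variable and continuous on $X$, then $\min_X\sup_YF=\sup_Y\min_XF$.

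### C.1 Reduction to Finitely Many Levels

**Lemma C.1.** *There is a set $\mathcal T\subset(0,\infty]$ of polynomially many levels, containing $\infty$ and bounded below by an inverse polynomial, with the following property. Any denoiser with values in the unit ball that is $\eta/2$-accurate on $\mathcal T$ defines an $\eta$-accurate denoiser at all levels. Each evaluation of the latter uses at most one evaluation of the former, by a rule that does not depend on the prior.*

*Proof.* Take $\infty$ and a geometric grid from $\eta\Delta^2/(16D)$ to $2/\eta$, with ratio at most $1+\eta/(3\sqrt D)$. Recall that the mean squared distance to the ideal denoiser equals the excess risk for estimating $x$.

Below the grid, round to $\mathcal X$. The risk is at most $16Dt/\Delta^2\le\eta$.

Within the grid's range, use the denoiser at the largest grid level $t'\le t$. By Pinsker's inequality, the laws of $(x,x(t))$ and $(x,x(t'))$ are within $\eta/8$ in TV. The risk thus grows by at most $\eta/2$, while the minimum risk does not decrease.

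Above the grid, use level $\infty$. This adds $\mathbb E\|m(x(t),t)-\mathbb Ex\|^2\le2I(x;x(t))\le1/t\le\eta/2$, again by Pinsker's inequality. □

All our schemes use the $T$ levels $\mathcal T\cup\{0\}$. Set

$$\kappa=\frac\eta{52},\quad L=\frac1{\varepsilon^2\kappa},\quad G=\frac{4D}{\varepsilon\kappa^{3/2}},\quad B_0=\frac{(Q+1)G+n_0}{\varepsilon^2},\quad B=\frac{B_0L}\varepsilon.$$

### C.2 The Dual Problem

Fix $\gamma\in\mathcal P$, and write $\gamma(y)$ and $\gamma(s)$ for the induced densities. We discard signals, measurements and states of zero density, setting $\ell=0$ there. Define

$$\alpha(x,y)=\frac{W(y\mid x)}{\gamma(y)},\qquad\beta(x,s)=\frac{q(s\mid x)}{\gamma(s)},\qquad c(x,y,s)=\min\Big(1,\frac{\beta(x,s)}{\alpha(x,y)}\Big).$$

Consider the convex set of pairs $(g,\ell)$, where each $g(\cdot\mid y)$ is a probability density and

$$0\le\ell(y,s\mid x)\le B_0\,W(y\mid x)\,g(s\mid y)\,c(x,y,s).$$

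For functions $a(x,y)$ and $b(x,s)$ with values in $[0,1]$, define

$$F=\mathbb E_{x\sim\gamma}\Big[\sum_yWa+L\int qb\,ds+\sum_y\int\ell\,(1-a-b)\,ds\Big].$$

The pairs $(a,b)$ form a weak-* compact convex subset of $L^\infty$, on which $F$ is continuous. So the minimax theorem applies. Let $V=\sup_{g,\ell}\min_{a,b}F$. Taking $a=1$ and $b=0$ shows $V\le1$.

**Lemma C.2.** *Some scheme with cost $B$ and load $L$ has $\delta(\gamma)\le1-V+2\varepsilon$.*

*Proof.* Choose $(g,\ell)$ with $\min_{a,b}F\ge V-\varepsilon$. Write $\ell_x(y)$ and $\ell_x(s)$ for the marginals of $\ell(\cdot,\cdot\mid x)$. The minimum equals

$$\mathbb E_x\Big[\sum_y\int\ell\,ds-\sum_y(\ell_x(y)-W)_+-\int(\ell_x(s)-Lq)_+\,ds\Big].$$

Multiply $\ell$ by $\min(1,W/\ell_x(y))\min(1,Lq/\ell_x(s))$. The result satisfies (1), and its average mass is at least the expression above.

Put $\bar g(s)=\sum_y\gamma(y)g(s\mid y)$ and $r(y\mid s)=\gamma(y)g(s\mid y)/\bar g(s)$, with $r$ arbitrary where $\bar g=0$. The set $O=\{s:\bar g(s)>L\gamma(s)/\varepsilon\}$ satisfies $\int_O\gamma(s)\,ds\le\varepsilon/L$. By (1), setting $\ell=0$ on $O$ removes average mass at most $\varepsilon$. Outside $O$,

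$$\ell\le B_0Wg\,\frac\beta\alpha=B_0\,q(s\mid x)\,r(y\mid s)\,\frac{\bar g(s)}{\gamma(s)}\le B\,q(s\mid x)\,r(y\mid s).$$

The other inequality in (2) is immediate. □

We next bound $V$ from below. Take an optimal $(a,b)$ and maximize $F$ over $(g,\ell)$. This gives

$$V=\mathbb E\,a(x,y)+L\,\mathbb E_x\!\int qb\,ds+B_0\,\mathbb E_y\sup_s\mathbb E\big[(1-a-b)_+\,c\mid y\big],\tag{5}$$

where $(x,y)$ has law $\gamma(x)W(y\mid x)$. The maximization first gives an essential supremum. Since there are finitely many $y$, setting $b=1$ on a null set makes it a true supremum.

Define

$$Y_x=\{y:a(x,y)\le1-2\varepsilon\},\qquad S_x=\{s:b(x,s)\le\varepsilon\}.$$

All three terms in (5) are nonnegative, and their sum is at most one. Hence

$$V\ge1-2\varepsilon-\mathbb P(y\in Y_x),\tag{6}$$

$$\mathbb E_x\int_{s\notin S_x}q(s\mid x)\,ds\le\varepsilon\kappa,\tag{7}$$

$$\mathbb E_y\sup_s\mathbb E\big[\mathbf 1\{y\in Y_x,\ s\in S_x\}\,c(x,y,s)\mid y\big]\le\frac1{\varepsilon B_0}.\tag{8}$$

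Eq. (7) lets an accurate denoiser ignore $x$ outside $S_x$. Eq. (8) says that, when $y\in Y_x$, no query chosen from $y$ is then likely to detect $x$. We now show that a successful sampler forces this event to be rare.

### C.3 Running the Sampler on an Empirical Prior

**Lemma C.3.** *For every $n\ge n_0$, the event $E_n=\{y\in Y_x,\ n/\varepsilon\le\alpha(x,y)<2n/\varepsilon\}$ has probability at most $6\varepsilon$.*

*Proof.* Draw $X_1,\dots,X_n$ independently from $\gamma$, and let $p_n$ be their empirical distribution. Take $x=X_1$ and draw $y\sim W(\cdot\mid X_1)$.

**Step 1: An Accurate Denoiser** For states with level in $\mathcal T$, put

$$\hat\beta(x,s)=\kappa\Big\lfloor\frac{\beta(x,s)}\kappa\Big\rfloor\mathbf 1\{s\in S_x\},\qquad\tilde m(s)=\frac{\sum_jX_j\hat\beta(X_j,s)}{\kappa n+\sum_j\hat\beta(X_j,s)}.$$

Group these states into *cells* according to the vector $(\hat\beta(x,s))_x$. Since $\beta\le1/\gamma(x)$, there are finitely many cells. They do not depend on $X_{1:n}$, and $\tilde m$ is constant on each. Independently for each cell, add a uniform vector from $[0,\sqrt{\kappa/D}]^D$ to $\tilde m$ and project onto the unit ball. This table, extended by Lemma C.1, is our denoiser.

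Write $\Xi=\sum_j\beta(X_j,s)$ and $\hat\Xi=\sum_j\hat\beta(X_j,s)$. The ideal denoiser $m$ of $p_n$ averages the $X_j$ with weights $\beta(X_j,s)/\Xi$. The vector $\tilde m$ averages the $X_j$ and the origin. These two weight vectors have overlap at least $\hat\Xi/(\Xi+\kappa n)$, so

$$\|\tilde m-m\|^2\le4\,\frac{\Xi-\hat\Xi+\kappa n}\Xi.$$

At each level, the state has density $\gamma(s)\Xi/n$ under $p_n$. Therefore, simultaneously for all levels in $\mathcal T$,

$$\mathbb E_s\|\tilde m-m\|^2\le8\kappa+\frac4n\sum_j\int_{s\notin S_{X_j}}q(s\mid X_j)\,ds.$$

By (7) and Markov's inequality, the right side is at most $12\kappa$ with probability at least $1-\varepsilon$. The table then has accuracy $2(12\kappa)+2\kappa=\eta/2$, so the denoiser is $\eta$-accurate.

**Step 2: The Sampler Must Find $X_1$** The construction is symmetric in $X_{1:n}$, so $X_1$ has law $p_n$ given $p_n$ and the table. The sampler's average error is at most $3\varepsilon$. This accounts for its own error, the event $p_n\notin\mathcal P^+$, and failure of Step 1.

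Given $(X_1,y)$, an independent exact posterior draw differs from $X_1$ with probability at most

$$\frac{\mathbb E\sum_{j\ge2}\alpha(X_j,y)}{\alpha(X_1,y)}\le\frac n{\alpha(X_1,y)}.$$

On $E_n$, this is at most $\varepsilon$. The sampler's output $\hat x$ therefore satisfies

$$\mathbb P(E_n,\ \hat x\ne X_1)\le4\varepsilon.\tag{9}$$

**Step 3: The Sampler Rarely Finds $X_1$ on $E_n$** Form a second table by omitting $j=1$ from both sums in $\tilde m$. Call the run on this table, with the same $y$ and random coins, the *null run*. Given $y$, it is independent of $X_1$.

The omission moves $\tilde m(s)$ by at most $2\hat\beta(X_1,s)/(\kappa n)$. Uniform laws on two cubes of side $\tau$ that differ by a shift $v$ are within $\|v\|_1/\tau$ in TV. Given $X_{1:n}$, we can thus couple the tables independently across cells so that they disagree at $s$ with probability at most

$$\min\Big(1,\frac{2D\hat\beta(X_1,s)}{\kappa^{3/2}n}\Big)\le G\,c(X_1,y,s)\,\mathbf 1\{s\in S_{X_1}\}\qquad\text{on }E_n.$$

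Whether the null run ever queries a given cell does not depend on the entries in that cell. The two runs coincide unless it queries a cell where the tables disagree. A union bound over its queries, followed by (8), gives

$$\mathbb P(E_n,\ \text{the runs differ})\le\frac{QG}{\varepsilon B_0}.$$

Finally, view the null run's output as a state $s$ at level $0$. If it equals $X_1$, then $\beta=1/\gamma(X_1)\ge\alpha$, so $c=1$. By (7) and (8), this occurs together with $E_n$ with probability at most $\varepsilon\kappa+1/(\varepsilon B_0)$. Hence $\mathbb P(E_n,\ \hat x=X_1)\le2\varepsilon$. Adding (9) proves the lemma. □

### C.4 Completing the Proof

Apply Lemma C.3 with $n=2^jn_0$ for $0\le j<J$. These choices cover the range $n_0/\varepsilon\le\alpha<|\mathcal X|/\varepsilon$.

Larger values of $\alpha$ have probability at most $\varepsilon$, because $\mathbb E\alpha\le\mathbb E[1/\gamma(x)]\le|\mathcal X|$. For smaller values, use the single state at level $\infty$, where $\beta=1$ and $c\ge\varepsilon/n_0$. Eqs. (7) and (8) give

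$$\mathbb P(y\in Y_x,\ \alpha<n_0/\varepsilon)\le\varepsilon\kappa+\frac{n_0}{\varepsilon^2B_0}\le2\varepsilon.$$

Altogether, $\mathbb P(y\in Y_x)\le(6J+3)\varepsilon$. By (6) and Lemma C.2, each $\gamma\in\mathcal P$ admits a scheme with loss at most $(6J+7)\varepsilon$.

The parameters $B$, $L$ and $\mathcal T$ do not depend on $\gamma$. The schemes with these parameters form a convex set, and the loss is affine in both the scheme and the prior. Since $\mathcal P$ is compact and convex, a second application of the minimax theorem gives one scheme with loss at most $(6J+8)\varepsilon$ on all of $\mathcal P$.

By Lemma 2.1, a polynomial-size grid containing $\mathcal T\cup\{0\}$ and an inverse-polynomial denoiser accuracy ensure $\varepsilon_\theta\le\varepsilon/(2LT)$. Refining the grid does not change $T$. With $M=\lceil TB/\varepsilon^2\rceil$, Proposition 4.1 bounds the error by $(6J+10)\varepsilon\le16J\varepsilon$. □

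## D Proof of Theorem 5.1

Let $\gamma=\mathcal N(0,\Sigma)$. The mutual informations of $x$ with $y$ and with $x(t)$ under $\gamma$ are

$$C_A=\tfrac12\log\det(\Sigma K_A),\qquad C(t)=\tfrac12\log\det(\Sigma K(t)).$$

For each $t$, simultaneous diagonalization gives an invertible matrix $P_t$ with

$$K(t)=P_t^\top P_t,\qquad K_A=P_t^\top\operatorname{diag}(\mu_i(t))P_t.$$

Put $\Phi_\pm(t)=\frac12\sum_i(\pm\log\mu_i(t))_+$. The ordered eigenvalues are nondecreasing in $t$, and

$$\Phi_+(t)-\Phi_-(t)=C_A-C(t),\qquad\Phi_\pm(t^*)=\Phi\le\Phi_+(\infty)=C_A.\tag{10}$$

### D.1 The Gaussian Scheme

We first treat $x_0=x(t_0)$ as the signal being measured. Since $t_0\operatorname{tr}\Sigma^{-1}\le1/D$ and $\mathbb E\|w\|^2\le D+\rho\le2D$, this changes the expectation in (3) by at most $2\sqrt2+1\le\rho$. So the law of $x_0$ lies in $\mathcal P(\Sigma,2\rho)$.

Write $P=P_{t^*}$ and define

$$S=(1+1/D)\,P^\top\operatorname{diag}(\max(1,\mu_i))\,P-\Sigma^{-1}.$$

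Then $S\succ I/t^*$ and $S\succ A^\top A/\sigma^2$. Using independent Gaussian noises, set

$$\xi=x_0+\mathcal N(0,S^{-1}),\qquad z=\xi+\mathcal N(0,t^*I-S^{-1}),\qquad y=A\xi+\mathcal N(0,\sigma^2I-AS^{-1}A^\top).$$

All three covariances are positive definite. Let $\ell^\circ(y,z\mid x_0)$ be the resulting joint density. Its marginals are the measurement channel and the diffusion kernel from level $t_0$ to level $t_0+t^*$.

Let $g(z\mid y)$ and $r(y\mid z)$ be the conditional densities when $x_0\sim\gamma$. Under that prior, $I(x_0;y,z)\le I(x_0;\xi)\le C_A+\Phi+\frac12$. Thus

$$I_0:=I(x_0;z\mid y)=I(x_0;y\mid z)\le\Phi+\tfrac12.$$

Let $\ell$ equal $\ell^\circ$ where both inequalities in (2) hold, and zero elsewhere. This is a scheme with $T=L=1$.

To bound its loss, draw $x_0$ from the actual prior and $(y,z)$ from $\ell^\circ$. Each of $\log(\ell^\circ/(Wg))$ and $\log(\ell^\circ/(qr))$ is a log-ratio of Gaussian conditional densities. It therefore has the form

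$$i=I_0+\tfrac12\big(\|F_1w_0+F_2\zeta\|^2-\|\zeta'\|^2\big).$$

Here $w_0=\Sigma^{-1/2}x_0$, the vector $\zeta$ is standard Gaussian and independent of $w_0$, and $\zeta'$ is standard Gaussian in some dimension $k\le D$. The vector $F_1w_0+F_2\zeta$ is the whitened prediction residual under $\gamma$, so $F_1F_1^\top+F_2F_2^\top=I_k$. Apply (3) with $H=F_1^\top F_1$, and bound the remaining terms by their standard deviations:

$$\mathbb E(i-I_0)_+\le\tfrac12\big(2\rho+2\sqrt{D+2\rho}+2\sqrt{2D}\big)\le6\rho.$$

With $\log B=\Phi+\frac12+24\rho/\varepsilon$, Markov's inequality bounds the loss by $\varepsilon/2$.

Take $M=\lceil DB\rceil$ and a polynomial-size grid containing $t_0+t^*$ with $h\le D^{-\nu-2}$. Lemma 2.1 gives $\varepsilon_\theta\le D^{-1/2}$, and Proposition 4.1 gives error at most $\varepsilon/2+3D^{-1/2}$.

Finally, measuring $x$ instead of $x_0$ changes the law of $(x_0,y)$ by at most $\frac12(t_0\|A\|_F^2/\sigma^2)^{1/2}\le\frac12D^{-1/2}$ in TV. This adds at most $D^{-1/2}$ to the error and proves (a).

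### D.2 The Lower Bound

Let $u=C_1\sqrt{D\log D}\le D$, with $C_1$ large in terms of $\nu$ and $\nu'$. Suppose $Q+1\le e^{\Phi-5u}$, so that $C_A\ge\Phi\ge5u$.

We use two Gaussian estimates. First, for $k\le D$, Chernoff's bound gives $e^{-u^2/(8D)}$ for each tail $\mathbb P(\pm(\chi_k^2-k)\ge u)$. Second, let $i$ be the information density of a jointly Gaussian pair, that is, the log-ratio of its joint density to the product of its marginals. Suppose the pair has mutual information $I$ and at most $D$ canonical correlations $\varrho_j$. Diagonalizing gives

$$\mathbb Ee^{\vartheta(i-I)}=\prod_j(1-\vartheta^2\varrho_j^2)^{-1/2}\le e^{\vartheta^2D}\qquad(|\vartheta|\le1/2).\tag{11}$$

We apply (11) at $\pm\vartheta$ with $\vartheta=u/(2D)$.

**Step 1: The Prior** Let $p_n$ be the empirical distribution of $n=\lfloor e^{C_A-u}\rfloor$ independent draws $X_j\sim\gamma$. Under $\gamma$, the second-moment operator of $ww^\top-I$ is twice the identity on symmetric matrices. Its empirical version has expected squared Frobenius error $O(D^4/n)=o(1)$. Thus, with probability $1-o(1)$,

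$$\mathbb E_{p_n}(w^\top Hw-\operatorname{tr}H)^2\le4\|H\|_F^2\quad\text{for all symmetric }H,$$

which implies $p_n\in\mathcal P(\Sigma,\rho)$. Since $\log n=O(D\log D)$, we also have $\max_j\|X_j\|^2\le D^{\nu+2}$ with probability $1-o(1)$.

**Step 2: The Denoiser** Choose $t'>t^*$ with $C(t')=C_A-3u$. By (10), $\Phi_-(t')\ge\Phi-3u$. Also $t'\le\operatorname{tr}\Sigma$, because $1\le C(t')\le\operatorname{tr}\Sigma/(2t')$.

Let $\Pi$ consist of the $k$ rows of $P_{t'}$ for which $\mu_i(t')<1$. Say that a point $v$ *hits* $x$ if $\|\Pi(x-v)\|^2\le k+u$. Let $m_\gamma$ be the ideal denoiser of $\gamma$, and define $m_\theta$ as follows.

- For $t>t'$, return $m_\gamma(z,t)$.
- For $t\le t'$, return the posterior mean under $p_n$ restricted to those $X_j$ that $m_\gamma(z,t)$ hits. Return $0$ if there are none.

We check accuracy first for $t\le t'$. Under $\gamma$, the residual $x-m_\gamma(x(t),t)$ is a centered Gaussian process in $t$. Its increments are independent, because they are those of a Gaussian martingale run backward. Its image under $\Pi$ at time $t'$ is $\mathcal N(0,I_k)$. By Doob's inequality and the Chernoff estimate, the probability that $m_\gamma(x(t),t)$ misses $x$ for some $t\le t'$ is at most $e^{-u^2/(8D)}$.

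At any level, the average posterior mass that $m_\theta$ discards equals the probability of missing the true signal. Its supremum over $t\le t'$ therefore has expectation at most $e^{-u^2/(8D)}$. The mean squared error is at most $4\max_j\|X_j\|^2$ times that mass.

For $t>t'$, put $t''=t'/(1+1/D)$, so that $C(t'')\le C(t')+\frac12\le\log n-u$. Let $\mathcal K$ be the KL divergence from the law of $x(t'')$ under $p_n$ to its law under $\gamma$. Let $i$ be the information density of $(x,x(t''))$ under $\gamma$. Jensen's inequality over the other $n-1$ draws, the bound $\log(1+v)\le v^\vartheta/\vartheta$, and (11) give

$$\mathbb E\mathcal K\le\mathbb E\log(1+e^i/n)\le\vartheta^{-1}e^{-u^2/(4D)}.$$

By the chain rule, the two conditional laws of $x(t'')$ given $x(t)$ have average KL divergence at most $\mathcal K$. The one under $\gamma$ is Gaussian with covariance at most $\Sigma+t''I$. Their means therefore differ by at most $2\|\Sigma+t''I\|\mathcal K$ in mean square. That difference equals $(1-t''/t)(m-m_\gamma)$, so

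$$\mathbb E\|m-m_\gamma\|^2\le2(D+1)^2\|\Sigma+t''I\|\,\mathcal K\qquad\text{for all }t>t'.$$

For large $C_1$, Markov's inequality now shows that $m_\theta$ is $D^{-\nu'}$-accurate with probability $1-o(1)$.

**Step 3: The Sampler Misses the Signal** Generate $y$ from $X_1$, and let $i$ now denote the information density of $(X_1,y)$. As in Appendix C.3, an exact posterior draw under $p_n$ differs from $X_1$ with probability at most $\mathbb E\min(1,ne^{-i})$. By (11), this is at most $e^{-u^2/(4D)}$.

Since $1/t'\le1/t^*\le\|A\|^2/\sigma^2$, we have $t_0\|K(t')\|\le1$, and hence $t_0\Pi\Pi^\top\preceq I$. A draw from the smoothed posterior thus hits $X_1$ with probability $1-o(1)$.

Given $y$ alone, $\Pi X_1$ is Gaussian with precision matrix $\operatorname{diag}(\mu_i(t'):\mu_i(t')<1)$. Let $E$ be the event that its squared Mahalanobis distance from its mean is at least $k-u$. Then $\mathbb P(E)=1-o(1)$, and on $E$ its density is at most

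$$(2\pi)^{-k/2}e^{-\Phi_-(t')-(k-u)/2}.$$

A ball of squared radius $k+u$ in $\mathbb R^k$ has volume at most $(2\pi)^{k/2}e^{(k+u)/2}$, as comparison with the standard Gaussian density shows. Therefore, for every $v$,

$$\mathbb P(E,\ v\text{ hits }X_1\mid y)\le e^{u-\Phi_-(t')}\le e^{4u-\Phi}.\tag{12}$$

Run the sampler again, with the same $y$ and coins, omitting $X_1$ from the denoiser. Given $y$, this run is independent of $X_1$. It agrees with the real run unless $m_\gamma(z,t)$ hits $X_1$ at one of its queries. Apply (12) to its $Q$ queries and to its output. The real output then hits $X_1$ with probability at most

$$o(1)+(Q+1)e^{4u-\Phi}=o(1).$$

The sampler's error, averaged over $X_{1:n}$, is consequently $1-o(1)$. The conclusions of Steps 1 and 2 hold with probability $1-o(1)$, so some realization satisfies both and still has error $1-o(1)$. This proves (b) with $C=5C_1$. □
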